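# Distributed Generation of Uniform Spanning Trees in the Cube Root of the Hitting Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a CONGEST algorithm that samples an exactly uniform spanning tree of any connected, simple, unweighted network. With high probability it takes $\widetilde O(t_{\rm hit}^{1/3}+D)$ rounds, where $t_{\rm hit}$ is the worst-case hitting time of the random walk and $D$ is the diameter. For a network with $m$ edges this is $\widetilde O((mD)^{1/3}+D)$, which improves the $\widetilde O(\sqrt m\,D)$ bound of Das Sarma, Nanongkai, Pandurangan and Tetali. On sparse $n$-node networks of polylogarithmic diameter it is $\widetilde O(n^{1/3})$, below the $\widetilde\Omega(\sqrt n)$ barrier for minimum spanning trees. As a worst-case function of $t_{\rm hit}$ and $D$, the bound is optimal up to polylogarithmic factors: on some graphs with $t_{\rm hit}=O(n)$ and $D=O(\log n)$, even approximate sampling needs $\Omega(n^{1/3}/\log^2 n)$ rounds. The algorithm assembles a covering random walk from excursions between random terminals, and uses electrical flows to let the two ends of an excursion communicate without retracing it.

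## 1 Introduction

Random spanning trees are used in graph sparsification, network design and approximation algorithms. On a single machine they can be sampled in nearly linear time [3]. Much less is known when the graph is a communication network that has to sample one of its own spanning trees using short messages.

Gillani and Bagchi [11] studied this problem through the worst-case hitting time $t_{\rm hit}$, which is nearly linear in the number of nodes for many natural networks. They proposed a Laplacian solver based on randomly moving packets. From it they derived a tree algorithm for bounded-degree graphs, with a stated running time of $\widetilde O(m\,t_{\rm hit}/\sqrt n)$. The fastest earlier method we know for such graphs is that of Das Sarma et al. [8]. It simulates a covering random walk in $\widetilde O(\sqrt{t_{\rm hit}D})\le\widetilde O(\sqrt m\,D)$ rounds. Since $t_{\rm hit}=\Omega(n)$, neither bound is ever below $\sqrt n$, the cost of a minimum spanning tree and of many other global problems [7, 21].

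We determine the correct dependence on the hitting time. It is the cube root, and the diameter enters only additively. Table 1 compares the bounds.

**Table 1.** Rounds needed to generate a random spanning tree, omitting polylogarithmic factors.

| Unweighted network | This paper | Das Sarma et al. [8] | Stated in [11] |
|---|---|---|---|
| Arbitrary | $t_{\rm hit}^{1/3}+D$ | $\sqrt{t_{\rm hit}D}$ | not covered |
| Bounded degree | $(nD)^{1/3}+D$ | $\sqrt n\,D$ | $\sqrt n\,t_{\rm hit}$ |
| $t_{\rm hit}=\widetilde O(n)$, $D=\widetilde O(1)$ | $n^{1/3}$ | $n^{1/2}$ | $n^{3/2}$ (bounded degree) |
| $\sqrt n\times\sqrt n$ grid | $n^{1/2}$ | $n^{3/4}$ | $n^{3/2}$ |

### 1.1 Our Approach

The first-entry edges of a random walk form a uniform spanning tree [1, 4], and $\widetilde O(t_{\rm hit})$ steps suffice to visit every node. We build such a walk from pieces of length about $t=1,2,4,\dots$. The pieces start and end at terminals chosen in advance, so only about $t_{\rm hit}/t$ pieces are needed at scale $t$.

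To join pieces, the two ends of each piece must communicate. Retracing a piece costs $t$ rounds, and broadcasting all the messages costs $t_{\rm hit}/t$ rounds. These two methods alone give $\sqrt{t_{\rm hit}}$.

However, a random walk travels a distance of only $\widetilde O(\sqrt t)$ in $t$ steps [5]. If paths of that length could be used, the costs would balance at $\sqrt t=t_{\rm hit}/t=t_{\rm hit}^{1/3}$. Shortest paths will not do, because they may all share one edge. We therefore proceed in three steps.

1. We show that the ends of the pieces form a graph whose Laplacian is dominated by a small multiple of the network's Laplacian.
2. Under this condition, one electrical flow supplies many short paths of low congestion between two sets of ends. A small leak at every node makes the flow quick to compute.
3. A flow does not control which end is joined to which. An entropy argument shows that polylogarithmically many adaptively chosen flows can be combined to join the correct pairs.

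### 1.2 Our Model

The network $G=(V,E)$ is connected, simple, undirected and unweighted. It has $n\ge2$ nodes, $m$ edges, degrees $d_v$ and diameter $D$.

In each round of the CONGEST model, a node may send one *word* of $O(\log n)$ bits to each neighbor. Nodes know $n$, their own identifiers and those of their neighbors. They have private randomness, and local computation is free. A tree is output by having each node list its incident tree edges. The notation $\widetilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

In $O(D)$ rounds we build a breadth-first search (BFS) tree, call its root the *controller*, and rename the nodes by their preorder numbers. All nodes then learn $m$, $d_{\min}$, and $D$ up to a factor of two. We use two standard primitives.

- On a tree of diameter $O(D)$, sums and prefix sums take $O(D)$ rounds, and $k$ words can be broadcast in $O(k+D)$ rounds.
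- Polynomially many packets, following given walks of length at most $h$ that cross each edge at most $c$ times in total, can be delivered in $\widetilde O(c+h)$ rounds w.h.p. by random delays [18].

For $x\in\mathbb R^V$ let $\mathcal E(x)=\sum_{uv\in E}(x_u-x_v)^2$. The effective resistance is $R(u,v)=\max_x (x_u-x_v)^2/\mathcal E(x)$, and we put $R=\max_{u,v}R(u,v)$. The hitting time $t_{\rm hit}$ is the largest expected time for the simple random walk to go from one node to another. The commute time between $u$ and $v$ is $2mR(u,v)$, so

$$mR\le t_{\rm hit}\le 2mR,\qquad\text{and also}\qquad 1/d_{\min}\le R\le D. \tag{1}$$

See [19] for these and the other standard facts about electrical networks used below.

### 1.3 Our Results

**Theorem 1 (Uniform Spanning Tree Generation).** There is a CONGEST algorithm that outputs an exactly uniform spanning tree of any connected, simple, unweighted network, and w.h.p. takes $\widetilde O(t_{\rm hit}^{1/3}+D)$ rounds. It needs no prior knowledge of $t_{\rm hit}$ or $D$.

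By (1), the bound is $\widetilde O((mD)^{1/3}+D)$. When $m=\widetilde O(n)$, it never exceeds $\widetilde O(\sqrt n+D)$, and it is polynomially smaller whenever $D\le n^{1/2-\Omega(1)}$. On bounded-degree graphs it also holds in the GP-CONGEST model of [11], where a node sends only one message per round.

**Theorem 2 (Lower Bound).** Consider algorithms whose output after $t$ rounds is within total variation distance $1/5$ of a uniform spanning tree. Shared randomness is allowed.

1. For every power of two $q\ge4$ there is a family of simple unweighted graphs with $n=\Theta(q^3)$, $t_{\rm hit}=O(n)$ and $D=O(\log n)$, such that an algorithm correct on the whole family has $t=\Omega(n^{1/3}/\log^2n)$.
2. For $n$ divisible by four, an algorithm correct on the $n$-node cycles and paths has $t=\Omega(n)$.

Thus, for $\log\tau\le\delta\le\sqrt\tau$, the worst-case complexity over networks with $t_{\rm hit}=O(\tau)$ and $D=O(\delta)$ is $\tau^{1/3}+\delta$, up to powers of $\log\tau$.

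Theorem 1 rests on a faster way to generate an entire random walk.

**Theorem 3 (Random Walk Generation).** Given a node $s$ and a length $T\le n^{O(1)}$, the network can sample exactly a $T$-step simple random walk from $s$ in
$$\widetilde O\big((T+t_{\rm hit})^{1/3}+T/m+D\big)$$
rounds w.h.p. Each node learns the times of its visits and the edges by which the walk arrives.

The main tool is a routing theorem. A *request* is a pair of nodes $(u_i,v_i)$ with a unique name $i$, where both nodes know $i$, $u_i$ and $v_i$. It is *served* when the two nodes have exchanged a word.

**Definition 1.** A list of requests is *$\rho$-bounded* if $\sum_i(x_{u_i}-x_{v_i})^2\le\rho\,\mathcal E(x)$ for all $x\in\mathbb R^V$.

**Theorem 4 (Routing).** Let $k$, $\rho$ and $1/\rho$ be at most $n^{O(1)}$, with $\rho$ known to all nodes. Any $\rho$-bounded list of $k$ requests can be served in
$$\widetilde O\big(\sqrt k+(m\rho)^{1/3}+\rho+D\big)$$
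rounds w.h.p.

### 1.4 Paper Organization

Section 2 reviews earlier work. Section 3 proves the routing theorem, and Section 4 applies it to random walks. Section 5 proves the upper and lower bounds for spanning trees. Section 6 lists what remains open.

## 2 Related Work

Aldous [1] and Broder [4] found the random-walk construction of uniform spanning trees. Kelner and Mądry [14] accelerated it with Laplacian solvers, and this line of work led to Schild's almost-linear algorithm [23]. Anari et al. [3] obtained nearly linear time by a Markov chain on trees.

In CONGEST, Das Sarma et al. [8] generate a walk of length $T$ in $\widetilde O(\sqrt{TD})$ rounds by stitching short walks. The matching lower bound of Nanongkai, Das Sarma and Pandurangan [20] concerns lengths below $n^{1/4}$, so it does not conflict with Theorem 3. Gillani and Bagchi [11] adapt the Kelner–Mądry decomposition. Their output is connected inside every cluster, which a uniform tree need not be, and we do not rely on their analysis.

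Forster et al. [10] solve weighted Laplacian systems in $n^{o(1)}(\sqrt n+D)$ rounds by a method that avoids sampling spanning trees. In the Congested Clique, Pemmaraju, Roy and Sobel [22] gave a sublinear-round tree sampler, and Anari and Haqi [2] reached polylogarithmic rounds using only broadcasts. A direct simulation of the latter in CONGEST takes $\widetilde O(n)$ rounds.

Several of our ingredients come from earlier work. Repeated stitching of walks is used by Łącki et al. [17]. Walks between random terminals are used to approximate Schur complements by Durfee et al. [9]. Electrical flows as a source of low-congestion paths appear in Christiano et al. [6].

Our routing procedure is a variant of the cut-matching game of Khandekar, Rao and Vazirani [16]. It uses the entropy potential of Khandekar et al. [15] and the random intermediate destinations of Valiant and Brebner [25]. Hop-constrained routing and cut-matching games are developed in [12, 13]. The distributed construction in [13] takes time polynomial in the hop bound, whereas our application needs a nearly linear dependence. The layout of our lower-bound graphs and the simulation argument follow Peleg and Rubinovich [21] and Das Sarma et al. [7].

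## 3 Bounded Requests and an Electrical Token Process

This section proves Theorem 4. Fix an integer $\ell$ within a constant factor of the smallest one satisfying

$$\ell^2\ge k,\qquad \ell^3\ge m\rho,\qquad \ell\ge\rho,\qquad \ell\ge D. \tag{2}$$

A sublist of a $\rho$-bounded list is $\rho$-bounded. It therefore suffices to serve half of the pending requests in $\widetilde O(\ell)$ rounds, and then repeat. From now on $k$ is the number of pending requests. If $k\le10^6\ell$ we broadcast all the messages, so assume $k>10^6\ell$.

### 3.1 Groups of Request Ends

Request $i$ has a first end at $u_i$ and a second end at $v_i$. Order the $2k$ ends by the key (node, request name, first or second), and compute their ranks by prefix sums. Split this order into
$$f=\lceil2k/\ell\rceil\le2\ell$$
consecutive *groups* of at most $\ell$ ends each. Broadcast the first key of every group. Both nodes of a request now know the groups of both its ends.

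**Lemma 1.** All groups can simultaneously broadcast $B$ words each to their own members in $O(B+D)$ rounds.

*Proof.* Each group uses the smallest subtree of the BFS tree containing its ends. Nodes are numbered in preorder, so the ends below a tree edge form an interval of ranks. At most two groups have ends both inside and outside this interval. Hence each edge lies in at most two of the subtrees, and these can use it in alternate rounds. ∎

### 3.2 The Token Process

**Lemma 2.** Let $\mathcal A,\mathcal B$ be disjoint sets of groups, known to all nodes. Let $I$ be the set of pending requests with first end in a group of $\mathcal A$ and second end in a group of $\mathcal B$, and put $h=|I|$. In $\widetilde O(\ell)$ rounds w.h.p., the network finds a random matching between $\mathcal A$ and $\mathcal B$, known to all nodes, with these properties.

1. Each matched pair of groups is joined by a path of at most $\ell$ edges, whose nodes know their neighbors on the path.
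2. W.h.p. every edge lies on $O(\log n)$ of these paths.
3. If $h\ge400\ell$, the expected size of the matching is at least $h/(32\ell)$.

*Proof.* **The flow.** Let $\alpha_v$ and $\beta_v$ count the first and second ends of $I$ at $v$. Put $\sigma=\rho/\ell^2$, and let $x$ minimize

$$Q(x)=\rho\,\mathcal E(x)+\sum_v\Big(\alpha_v(1-x_v)^2+\beta_vx_v^2+\sigma d_vx_v^2\Big).$$

The minimizer is unique. Truncating coordinates to $[0,1]$ does not increase $Q$, so $x\in[0,1]^V$. The optimality conditions are

$$\alpha_v(1-x_v)=\rho\sum_{u\sim v}(x_v-x_u)+\beta_vx_v+\sigma d_vx_v. \tag{3}$$

These are the conservation equations of a flow. Each first end at $v$ injects $1-x_v$, and each second end at $v$ absorbs $x_v$. Node $v$ leaks $\sigma d_vx_v$. Edge $uv$ carries $\rho|x_u-x_v|\le\rho$ toward the smaller potential.

Multiplying (3) by $x_v$ and summing shows that the total injection $\sum_v\alpha_v(1-x_v)$ equals $Q(x)$. In particular $Q(x)\le h$. By Definition 1,

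$$Q(x)\ge\sum_{i\in I}\Big((1-x_{u_i})^2+(x_{u_i}-x_{v_i})^2+x_{v_i}^2\Big)\ge h/3. \tag{4}$$

By (2), the total leak is at most $2m\sigma\le2\ell$. By Cauchy–Schwarz, the total flow on the edges is

$$\rho\sum_{uv\in E}|x_u-x_v|\le\sqrt{m\rho\cdot\rho\,\mathcal E(x)}\le\sqrt{\ell^3h}. \tag{5}$$

**The tokens.** Each $i\in I$ independently launches a token at $u_i$ with probability $(1-x_{u_i})/(4\ell)$. The *exits* of a node are its downhill edges, its second ends from $I$, and its leak. A token chooses an exit with probability proportional to the flow through it. It then moves, stops at that second end, or disappears. Different tokens choose independently.

By induction in order of decreasing potential, the expected number of tokens taking an exit is at most the flow through that exit divided by $4\ell$. An edge thus carries at most $\rho/(4\ell)\le1/4$ tokens in expectation. No token repeats an edge, so a Chernoff bound gives property 2.

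We discard any token that would cross more than $\ell$ edges. All tokens then finish in $O(\ell\log n)$ rounds w.h.p. If $h\ge400\ell$, then (4), (5) and the bound on the leak show that the expected number of tokens stopping at a second end is at least

$$\frac{h/3-2\ell-\sqrt{\ell h}}{4\ell}\ \ge\ \frac{0.27\,h}{4\ell}\ >\ \frac h{16\ell}. \tag{6}$$

Keep such a token if no other token starts in its starting group or stops in its stopping group. The kept tokens define a matching with the required paths. In expectation, at most $1/4$ tokens start in any given group, and at most $1/4$ stop in it. By independence, a stopped token is therefore kept with probability at least $1/2$, whatever its trajectory. This gives property 3. W.h.p. there are $O(\ell+\log n)$ tokens, so their starting and stopping groups can be broadcast.

**Computing the flow.** Let $A$ be the adjacency matrix, and let $C$ be diagonal with entries $(\rho+\sigma)d_v+\alpha_v+\beta_v$. Equation (3) reads $(C-\rho A)x=\alpha$. The symmetric matrix $Y=\rho\,C^{-1/2}AC^{-1/2}$ has norm at most
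$$\theta=\frac{\rho}{\rho+\sigma}=\frac{\ell^2}{\ell^2+1}.$$

The $j$th Chebyshev coefficient of $1/(1-\theta z)$ on $[-1,1]$ is $O(\ell)e^{-\Omega(j/\ell)}$. Hence $O(\ell\log n)$ multiplications by $Y/\theta$ give $x$ to any inverse-polynomial accuracy. In the three-term Chebyshev recurrence, a rounding error grows by a factor of at most $j+1$ over $j$ steps. So $O(\log n)$-bit numbers suffice, and each multiplication takes $O(1)$ rounds.

We run the tokens with this approximation, truncated to $[0,1]$. The leak at a node is redefined as the positive part of its inflow minus its other outflows. Outflow is then at least inflow at every node, which is all that the induction above needs. Every flow value changes by an arbitrarily small inverse polynomial, and the slack in (6) absorbs this change. ∎

### 3.3 From Matchings to Routes

Suppose matchings $M_1,\dots,M_t$ have been found. The *matching walk* from a group $a$ processes $M_t,M_{t-1},\dots,M_1$ in that order. At each stage, if its current group is matched, it moves to the partner with probability $1/2$.

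Let $p_a$ be the law of its final group. Initially $p_a$ is the point mass at $a$. When a new matching pairs $a$ with $b$, both $p_a$ and $p_b$ are replaced by their average. Every node can compute all these vectors.

Call a request with groups $a,b$ *ready* if $\langle\sqrt{p_a},\sqrt{p_b}\rangle\ge1/2$, where square roots are taken coordinatewise.

> **Algorithm Mix.** While fewer than half of the pending requests are ready:
>
> 1. The controller draws a standard Gaussian vector $\gamma\in\mathbb R^f$ and sets $g_a=\langle\gamma,\sqrt{p_a}\rangle$.
> 2. It broadcasts $\mathcal A=\{a:g_a\ge1\}$ and $\mathcal B=\{a:g_a\le0\}$.
> 3. The network appends the matching given by Lemma 2.

**Lemma 3.** W.h.p. Mix stops after $O(\log^3n)$ iterations.

*Proof.* Let $\Psi=\sum_aH(p_a)\in[0,f\ln f]$, where $H$ is entropy. Recall that $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|^2$. Replacing $p_a$ and $p_b$ by their average $\bar p$ raises $\Psi$ by

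$$\mathrm{KL}(p_a\|\bar p)+\mathrm{KL}(p_b\|\bar p)\ \ge\ \tfrac12\|\sqrt{p_a}-\sqrt{p_b}\|^2. \tag{7}$$

In particular, $\Psi$ never decreases.

Condition on the history before an iteration. For a request that is not ready,
$$g_b=\kappa g_a+\sqrt{1-\kappa^2}\,Z,$$
where $0\le\kappa<1/2$ and $g_a,Z$ are independent standard Gaussians. If $1\le g_a\le2$ and $Z\le-2$, then $g_b\le0$, so the request belongs to the set $I$ of Lemma 2. This has probability at least $1/400$. Thus $\mathbb E|I|\ge k/800$. Since $|I|\le k$, we have $|I|\ge k/1600\ge400\ell$ with probability at least $1/1600$.

By the Gaussian tail bound, except with probability $2f^{-5/2}<1/3200$, all pairs of groups satisfy
$$|g_a-g_b|\le3\sqrt{\ln f}\,\|\sqrt{p_a}-\sqrt{p_b}\|.$$

When both events hold, the matching has expected size $\Omega(k/\ell)=\Omega(f)$. By (7), each matched pair then raises $\Psi$ by at least $1/(18\ln f)$. So every iteration raises $\Psi$ by $\Omega(f/\log f)$ in conditional expectation.

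From any history, the expected number of remaining iterations is therefore $O(\log^2f)$. Applying Markov's inequality to $O(\log n)$ successive blocks of iterations proves the lemma. ∎

*Proof of Theorem 4.* Run Mix, which w.h.p. takes $\widetilde O(\ell)$ rounds. For a ready request with groups $a,b$, put
$$\omega=\sum_z\min\{p_a(z),p_b(z)\}.$$
Cauchy–Schwarz gives $\langle\sqrt{p_a},\sqrt{p_b}\rangle\le\sqrt{2\omega}$, so $\omega\ge1/8$.

The sender picks a meeting group $z$ with probability $\min\{p_a(z),p_b(z)\}/\omega$. It samples a matching walk from $a$ and another from $b$, both conditioned to end at $z$. Its message follows the first walk and then the reverse of the second. This route has a polylogarithmic description, which travels with the message.

The law of each sampled walk is pointwise at most eight times its unconditioned law. Each group contains at most $\ell$ ends, and each stage of the matching walk is doubly stochastic. So the expected number of messages in a given group at a given stage is at most $8\ell$. Requests choose independently, and w.h.p. all these numbers are $O(\ell+\log n)$.

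In one stage, we use Lemma 1 to bring messages to the end of their group's matching path, and then pipeline them along it. Properties 1 and 2 of Lemma 2 bound the cost by $\widetilde O(\ell)$ rounds. There are $O(\log^3n)$ stages. A last use of Lemma 1 delivers the messages, and replies follow the same routes backwards.

This serves at least half of the pending requests. Regrouping and repeating $O(\log n)$ times serves them all. ∎

## 4 Distributed Random Walks

### 4.1 The Algorithm

The algorithm takes a start node $s$, a parameter $r$ with $1/d_{\min}\le r\le n^{O(1)}$, and a length $T\le mr$. Its output has the correct law for every such $r$. Its time bound requires $r\ge R$, and Section 4.4 shows how to find such a value.

**A symmetric chain.** Node $v$ hosts $n_v=\lceil rd_v\rceil$ *states*. Since $rd_v\ge1$, the total number $N$ of states satisfies $2mr\le N\le4mr$.

A *step* from a state of $v$ first selects a node. Each neighbor is selected with probability $r/n_v$, and $v$ itself with the remaining probability. The step then goes to a uniformly random state of the selected node. A step that selects a neighbor is a *move*.

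The transition matrix $P$ is irreducible. It is symmetric, since its entry between states of adjacent nodes $u,v$ is $r/(n_un_v)$. Each step is a move with probability at least $1/2$, and the moves form a simple random walk on $G$.

**Terminals and excursions.** Fix a state $o$ of $s$, and let $S_0$ be the set of all states. The set $S_{j+1}$ contains $o$, and contains each other state of $S_j$ independently with probability $1/2$. Let $J$ be the first index with $S_J=\{o\}$.

A *level-$j$ excursion* from $x\in S_j$ is a trajectory of $P$ from $x$, stopped at its first positive time in $S_j$. A level-0 excursion is a single step. For a large constant $C_0$, put
$$\lambda=\lceil C_0\log n\rceil,\qquad K_j=\lambda^3+(J-j)\lambda^2.$$

> **Algorithm Stitch$(s,r,T)$.**
>
> 1. Draw the sets $S_j$. Every state draws $K_0$ independent steps, which form its level-0 stack.
> 2. For $j=0,\dots,J-1$:
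>    - Every state of $S_{j+1}$ releases $K_{j+1}$ named walkers.
>    - In lockstep, each active walker removes the top excursion from the level-$j$ stack of its current state, with ties broken by name. It appends that excursion to its trajectory and jumps to the excursion's last state.
>    - A walker stops when it arrives in $S_{j+1}$. The trajectories of the walkers released at $x$, in order of name, form the level-$(j+1)$ stack of $x$.
> 3. Concatenate the $K_J$ excursions on the level-$J$ stack of $o$. Output the first $T$ moves.

Two conventions make this random experiment well defined. An empty stack supplies a fresh independent excursion. If Step 3 finds fewer than $T$ moves, the chain is continued with fresh randomness.

Trajectories are stored along the nodes they visit. A walker carries only a constant number of words.

### 4.2 Overall Analysis

**Lemma 4.** Given the sets $S_j$, the entries of the stacks of any one level are independent excursions of that level. The output of Stitch is exactly a $T$-step simple random walk from $s$.

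*Proof.* The first statement holds at level 0. Suppose it holds at level $j$. Which entry a walker takes next depends only on entries already taken. So, given the past, that entry is a fresh level-$j$ excursion from the walker's current state.

By the strong Markov property, the walkers follow independent copies of $P$ stopped on reaching $S_{j+1}$. This proves the statement at level $j+1$. Finally, concatenating independent excursions from $o$ to $o$ gives the chain started at $o$. ∎

The next lemma, proved in Section 4.3, collects the estimates that control the running time.

**Lemma 5.** If $r\ge R$, then w.h.p. $J\le\lambda$ and the following hold at every level $j$.

- **(a)** $|S_j|=O(N2^{-j}+\log n)$, and each edge is crossed by $\widetilde O(r+1)$ level-0 steps.
- **(b)** Every level-$j$ excursion has $O(2^j\log^2n)$ steps. For $j\ge1$, it consists of $O(\log^2n)$ excursions of level $j-1$.
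- **(c)** No walker finds an empty stack, and Step 3 finds at least $T$ moves.
- **(d)** The pairs of nodes hosting the two ends of the level-$j$ excursions form an $8\lambda^3r$-bounded list.

**Lemma 6.** Stitch can be implemented in CONGEST so that every node learns the times and arrival edges of its visits. If $r\ge R$, this takes $\widetilde O((mr)^{1/3}+r+D)$ rounds w.h.p.

*Proof.* **Implementation.** We maintain the following information for each constructed excursion.

- Its two end nodes know its name, each other's names, and its number of moves.
- Each end node knows the step of the excursion at that end.
- Each intermediate node knows which of the excursion's steps follows which.

A *level-$j$ exchange* lets the two ends of every level-$j$ excursion swap a word.

Level 0 is set up by announcing each move across its edge. The receiving node chooses the target state. By (a), this takes $\widetilde O(r+1)$ rounds.

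One lockstep jump of all walkers takes $O(1)$ level-$j$ exchanges. When a walker joins two excursions at a state, the host records that the last step of one is followed by the first step of the other. Once all walkers have stopped, a backward pass informs their starting nodes. By (b), level $j+1$ is built with $O(\log^2n)$ level-$j$ exchanges.

For Step 3, node $s$ computes the starting time of each level-$J$ excursion from the move counts. Then, for $j=J-1,\dots,0$, the walkers whose trajectories belong to the final walk repeat their jumps while carrying a time counter. This assigns a time to every move, again with $O(\log^2n)$ exchanges per level.

**Cost of an exchange.** Put $b=(mr)^{1/3}$.

If $2^j\le b$, messages follow the excursions themselves. These have length $\widetilde O(b)$ by (b). Different excursions of one level use disjoint sets of level-0 steps, so (a) bounds the congestion by $\widetilde O(r+1)$. Random delays give $\widetilde O(b+r)$ rounds.

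If $2^j>b$, then (a) shows that there are $K_j|S_j|=\widetilde O(N/b+1)=\widetilde O(b^2)$ excursions. By (d), Theorem 4 applies with $\rho=8\lambda^3r$ and gives $\widetilde O(b+r+D)$ rounds.

**Failures.** Give each operation the deadline just computed, which depends only on known quantities. Check completion over the BFS tree. Declare a failure if $J>\lambda$, a deadline is missed, or (c) is violated.

After a failure, the controller collects the graph and all random choices made so far. It finishes the same experiment locally and distributes the result. Thus the communication never changes the outcome of the experiment, and Lemma 4 always applies. When $r\ge R$, w.h.p. no failure occurs. ∎

### 4.3 Analyzing the Excursions

View $P$ as an electrical network on the states, with conductances $P(x,y)$. Its energy is $\mathcal E_P(\phi)=\langle\phi,(I-P)\phi\rangle$. Let $R_P$ be its effective resistance. The conductances at each state sum to one, so the chain from $x$ hits $y\ne x$ before returning to $x$ with probability $1/R_P(x,y)$.

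**Claim 1.** If $r\ge R$, then $R_P(x,y)\le3$ for all states $x\ne y$.

*Proof.* Write a function on the states as $\phi=\bar\phi+\phi'$, where $\bar\phi$ is constant on the states of each node and $\phi'$ sums to zero on them. We also regard $\bar\phi$ as a function on $V$. Since $P\phi'=0$ and $P$ is symmetric,

$$\mathcal E_P(\phi)=\|\phi'\|^2+r\,\mathcal E(\bar\phi). \tag{8}$$

Consequently
$$|\phi(x)-\phi(y)|\le\sqrt2\,\|\phi'\|+\sqrt{R\,\mathcal E(\bar\phi)}\le\sqrt{3\,\mathcal E_P(\phi)}.\qquad∎$$

It follows that once the chain visits a state $x\ne o$, its total number of visits to $x$ before hitting $o$ is geometric with mean at most 3.

*Proof of Lemma 5.* We have $\Pr[J>\lambda]\le N2^{-\lambda}$. When $J\le\lambda$, every $K_j$ lies in $[\lambda^3,2\lambda^3]$, and all union bounds below involve polynomially many events.

**(a)** The variable $|S_j|-1$ is binomial with mean at most $N2^{-j}$. The number of level-0 steps from $u$ to a given neighbor is binomial with mean $K_0n_u\cdot r/n_u=K_0r$. Chernoff bounds give both statements.

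**(b)** Fix a state $x$ and levels $i<j$. Run the chain from $x$, independently of the sets, until its first positive time at $o$. By Claim 1, w.h.p. it visits every state $O(\log n)$ times.

Now condition on this trajectory, on $S_i$, and on $x\in S_j$. The states of $S_i\setminus\{x,o\}$ belong to $S_j$ independently with probability $2^{i-j}$. So w.h.p. the trajectory meets only $O(2^{j-i}\log n)$ distinct states of $S_i$ before it returns to $S_j$. It therefore makes $O(2^{j-i}\log^2n)$ visits to $S_i$ in that time.

By Lemma 4 and a union bound, this holds for all constructed excursions. Take $i=0$ and $i=j-1$.

**(c)** Condition on the sets. A state of $S_{j+1}$ uses exactly $K_{j+1}$ entries of its level-$j$ stack. Now let $x\in S_j\setminus S_{j+1}$. Reversing trajectories and using the symmetry of $P$ gives

$$\sum_{y\in S_{j+1}}\mathbb E\big[\text{visits to }x\text{ in a level-}(j+1)\text{ excursion from }y\big]=\sum_{y\in S_{j+1}}\Pr_x\big[S_{j+1}\text{ is first hit at }y\big]=1.$$

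So the expected number of entries taken from the stack of $x$ is $K_{j+1}$.

This number is a sum of independent variables $Z$, one for each walker. Since $o\in S_{j+1}$, each $Z$, conditioned on being positive, is geometric with mean at most 3. Hence
$$\mathbb EZ^p\le p!\,3^p\Pr[Z\ge1]\le p!\,3^p\,\mathbb EZ\qquad(p\ge2).$$
By Bernstein's inequality, the sum exceeds $K_{j+1}+\lambda^2=K_j$ with probability at most
$$\exp\big(-\Omega(\lambda^4/(K_{j+1}+\lambda^2))\big)=e^{-\Omega(\lambda)}.$$

For the second statement, each of the $\lambda^3$ level-$J$ excursions visits any given state with probability at least $1/3$. So w.h.p. every state is visited at least $\lambda^3/6$ times, and the concatenation has at least $N\lambda^3/6$ steps. Each step of the chain is a move with conditional probability at least $1/2$. Thus w.h.p. its first $\lceil N\lambda^3/6\rceil$ steps contain at least $N\ge T$ moves.

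**(d)** Condition on the sets, and let $P_j(x,\cdot)$ be the law of the last state of a level-$j$ excursion from $x$. The matrix $L_j=I-P_j$ is the Schur complement of $I-P$ onto $S_j$. So it is symmetric, and $\phi^{\mathsf T}L_j\phi$ is the least $\mathcal E_P$-energy of an extension of $\phi$. In particular, it preserves effective resistances between states of $S_j$.

An excursion from $x$ to $y$ defines the positive semidefinite matrix
$$L_j^{+/2}(e_x-e_y)(e_x-e_y)^{\mathsf T}L_j^{+/2},$$
where $L_j^{+/2}$ is the square root of the pseudoinverse. These matrices are independent by Lemma 4, and have norm at most 3 by Claim 1. Their expectations sum to $2K_j$ times the projection onto the range of $L_j$.

We use the matrix Chernoff bound [24]. If independent positive semidefinite matrices of dimension at most $N$ have norm at most $B$, and their expectations sum to at most $\mu I$, then their sum has norm above $2\mu$ with probability at most $N(e/4)^{\mu/B}$.

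So w.h.p., for all $\phi$,
$$\sum_{\text{excursions }x\to y}(\phi(x)-\phi(y))^2\le4K_j\,\phi^{\mathsf T}L_j\phi.$$
Given $z\in\mathbb R^V$, let $\phi$ assign to each state the value of $z$ at its host. By (8) and the minimum-energy property, $\phi^{\mathsf T}L_j\phi\le r\,\mathcal E(z)$. Since $4K_j\le8\lambda^3$, part (d) follows. ∎

### 4.4 Estimating the Maximum Effective Resistance

**Lemma 7.** The network can compute $\hat r\in[1/d_{\min},4n]$ such that w.h.p. $R\le\hat r=O(R\log n)$. W.h.p. this takes $\widetilde O(t_{\rm hit}^{1/3}+D)$ rounds.

*Proof.* Try $r=2^i/d_{\min}$ for $i=0,1,\dots$. For each value, perform $\Theta(\log n)$ independent trials. A trial uses the BFS tree to pick $s$ with probability $d_s/2m$, and runs Stitch$(s,r,\lfloor mr\rfloor)$, aborting on a failure. The trial succeeds if it finishes and its walk visits every node. Stop when all trials succeed or $r\ge n$, and return $\hat r=2r$.

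A block of $\lceil2t_{\rm hit}\rceil$ steps hits a given node with probability at least $1/2$, from any start. So by (1) and Lemma 6, w.h.p. all trials succeed once $r$ exceeds a large constant times $R\log n$. This gives the upper bounds on $\hat r$ and on the time.

For the lower bound, suppose a stationary walk of length $T$ visits every node with probability at least $3/4$. Choose $u,v$ with $R(u,v)=R$. With probability at least $1/2$, a stationary walk visits $u$ during $[0,T]$ and $v$ during $[T,2T]$. In that case there is a time $t<2T$ at which it is at $u$ and then hits $v$ before returning to $u$. For fixed $t$, this has probability
$$\frac{d_u}{2m}\cdot\frac1{d_uR}=\frac1{2mR}.$$
Hence $T\ge mR/2$. If $r<R/2$, a trial therefore succeeds with probability less than $3/4$, and w.h.p. that value of $r$ is rejected. ∎

*Proof of Theorem 3.* Compute $\hat r$, and run Stitch with fresh randomness and $r=\max\{\hat r,T/m\}$. By Lemma 4 the output is exact, whatever the value of $\hat r$. Lemmas 6 and 7, together with (1), give the time bound. ∎

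## 5 Distributed Generation of Random Spanning Trees

### 5.1 The Algorithm and its Complexity

**Lemma 8 (Aldous [1], Broder [4]).** Run the simple random walk on a finite connected graph from any node $s$. The edges by which the nodes other than $s$ are first entered form a uniform spanning tree.

*Proof of Theorem 1.* Compute $\hat r$, and put $T=\lceil C_1m\hat r\log n\rceil$ for a large constant $C_1$. Generate $T$ steps from the controller by Theorem 3. Check over the BFS tree whether every node has been visited. If not, continue the same walk from its endpoint for another $T$ steps, and repeat.

Each node other than the controller selects its first-entry edge and tells the other endpoint. By Lemma 8, the result is exactly uniform.

W.h.p. $t_{\rm hit}\le2m\hat r=\widetilde O(t_{\rm hit})$, and the first block visits every node. In that case $T/m=\widetilde O(R)\le\widetilde O(D)$, so the algorithm takes $\widetilde O(t_{\rm hit}^{1/3}+D)$ rounds. ∎

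### 5.2 The Lower Bound

Let $q\ge4$ be a power of two and put $w=300q$. For $X\in\{0,1\}^q$ we define a graph $G_X$. Its nodes and their identifiers do not depend on $X$.

- **Lanes.** For $0\le i\le q$ and $1\le j\le q$ there is a cell $V_{i,j}$ of $w$ nodes, in lane $i$ and column $j$. Consecutive cells of a lane are joined by a complete bipartite graph.
- **Hubs.** Column $j$ also contains a hub $h_j$, adjacent to one node of each cell in that column.
- **Express edges.** Hubs $h_{c2^b}$ and $h_{(c+1)2^b}$ are adjacent for all integers $b\ge0$ and $c\ge1$ with $(c+1)2^b\le q$.
- **Test edges.** For $1\le i\le q$, a matching $F_i$ of $10q$ edges joins $V_{i,q}$ to $V_{0,q}$.
- **Input edges.** If $X_i=1$, the cells $V_{i,1}$ and $V_{0,1}$ are joined by a complete bipartite graph.

The graph is simple, with $n=\Theta(q^3)$ and $m=\Theta(q^4)$.

**Claim 2.** Every $G_X$ has $D=O(\log n)$ and $t_{\rm hit}=O(n)$.

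*Proof.* Every node is within distance two of a hub. Every hub reaches $h_q$ by at most $\log_2q$ express edges. This bounds $D$.

For probability vectors $\mu,\nu$ on the nodes, let $\|\mu-\nu\|_*$ be the square root of the least energy of a flow from $\mu$ to $\nu$. This is a norm. For point masses at $u$ and $v$, its square is $R(u,v)$.

A node can spread a unit flow uniformly over an adjacent cell of its lane with energy $1/w$. Moving a uniform distribution to the next cell costs energy $1/w^2$, and successive moves use disjoint edges. So any two nodes of a lane are at distance $O(q^{-1/2})$ in this norm. By convexity, so are any two distributions on that lane.

The matching $F_i$ carries a unit flow from lane $i$ to lane 0 with energy $1/(10q)$. A hub sends a unit flow to the lanes with energy $1/(q+1)$. The triangle inequality and convexity now give $R=O(1/q)$. By (1), $t_{\rm hit}=O(q^3)$. ∎

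**Claim 3.** Let $\mathcal T$ be a uniform spanning tree of $G_X$, and let $Y_i$ be the indicator of $\mathcal T\cap F_i=\emptyset$. Then $\Pr[Y_i=X_i]\ge9/10$.

*Proof.* Suppose $X_i=1$, and let $uv\in F_i$. Send a unit flow from $u$ back along its lane, across the input edges, and forward along the other lane to $v$, spreading it uniformly over each intermediate cell. This shows
$$R(u,v)\le2/w+2q/w^2\le3/w.$$
By Kirchhoff's formula, $\Pr[uv\in\mathcal T]=R(u,v)$. Hence $\Pr[Y_i=0]\le30q/w=1/10$.

Suppose $X_i=0$. Let $L$ and $L'$ be the Laplacians of $G_X$ and $G_X-F_i$, with the row and column of one hub removed. By the matrix-tree theorem,
$$\Pr[Y_i=1]=\det(L^{-1}L').$$
All eigenvalues of $L^{-1}L'$ lie in $[0,1]$, so the determinant is at most the smallest one. That eigenvalue is at most $z^{\mathsf T}L'z/z^{\mathsf T}Lz$ for any $z\ne0$.

Take $z$ to be the indicator of lane $i$. The edges leaving this lane are the $10q$ test edges and $q$ hub edges, so the ratio is $1/11$. ∎

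*Proof of Theorem 2.* **Part 1.** We may assume $t\le q-2$. Choose $X$ uniformly, and let $\xi$ denote all the algorithm's random bits. Let $U_j$ be the set of nodes in columns $j+2,\dots,q$. Given $\xi$, the initial states of the nodes in $U_0$ do not depend on $X$.

A message received by $U_j$ in round $j$ either comes from $U_{j-1}$ or uses an express edge spanning the gap between columns $j+1$ and $j+2$. At most $\log_2q$ express edges span any gap. Let $\Pi$ record these express messages for $j=1,\dots,t$. It has $O(t\log^2n)$ bits.

By induction, $\xi$ and $\Pi$ determine the states of $U_j$ after round $j$. In particular, they determine the outputs of column $q$.

By Claim 3, these outputs predict each $X_i$ with error at most $1/10+1/5=3/10$. Writing $H_2$ for binary entropy and measuring in bits, Fano's inequality gives
$$H(X\mid\xi,\Pi)\le qH_2(3/10)\le0.9q.$$
Since $H(X\mid\xi)=q$, the record $\Pi$ must have at least $q/10$ bits. Thus $t=\Omega(q/\log^2n)$, and Claim 2 completes the proof.

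**Part 2.** Compare the cycle $v_1,\dots,v_n$ with the path obtained by deleting $v_nv_1$. Let $W$ consist of the $n/2$ edges between $v_{n/4}$ and $v_{3n/4}$ on this path. If $t<n/4-1$, the outputs for $W$ have the same law in both graphs. A uniform spanning tree omits an edge of $W$ with probability $1/2$ in the cycle and with probability $0$ in the path. No single probability is within $1/5$ of both. ∎

## 6 Conclusion and Future Work

In terms of hitting time and diameter, generating a uniform spanning tree of an unweighted network takes $t_{\rm hit}^{1/3}+D$ rounds in the worst case, up to polylogarithmic factors. The routing theorem behind the upper bound needs only a spectral inequality, so it may be useful for other distributed algorithms that work with Schur complements.

Three questions remain open.

1. We have not determined the complexity in terms of $n$ and $D$ alone. Dense graphs with bottlenecks can have $t_{\rm hit}\gg n^{3/2}$, and there our bound exceeds $\sqrt n$.
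2. The graphs $G_X$ have large degrees, so they do not show that $n^{1/3}$ rounds are needed on bounded-degree networks of small diameter.
3. Our theorems concern unweighted graphs. With arbitrary weights, a covering walk may cross one edge too often for all its crossings to be communicated.
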